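# Primal worst and dual best without a worst constraint scenario: homogeneous and spectrahedral cones

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask for which ordering cones $K$ and constraint cones $C$ the principle "primal worst equals dual best" holds, with one positive linear operator as multiplier, when the uncertain constraint has no worst scenario. We consider cone-convex problems with compact image sets in finite dimension, a Slater point and a nadir point in the objective. The two sides are compared through strictly positive weights. For $K=C$, the principle holds for all such problems if and only if $K$ is homogeneous. For a given $C$, it holds with some semialgebraic (or, more generally, definable) ordering cone, of any finite dimension, if and only if $C$ is spectrahedral. Whenever the principle fails, there is a linear problem with finitely many scenarios whose optimistic dual has no feasible pair.

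**Keywords:** robust vector optimization; set optimization; Lagrangian duality; homogeneous cones; spectrahedral cones.

## 1 Introduction

Beck and Ben-Tal [3] related the robust counterpart of a scalar convex program to the optimistic counterpart of its dual; see [18] for later developments. Caprari, Cerboni Baiardi and Molho [5] carried this principle over to vector problems. They collect the possible values of the objective and of the constraint in sets $F(x)$ and $G(x)$, compare sets by the upper quasiorder, and use the Lagrangian $F(x)+\Lambda G(x)$, where $\Lambda$ is a positive linear operator. Their strong duality theorem holds for arbitrary closed, convex, pointed and solid cones $K$ and $C$, provided that $F(x)$ and $G(x)$ contain nadir points.

The multiplier built in [5] has rank one, as is usual in vector duality (compare [11]), so the shape of the cones plays no role. Other robust vector duality theorems also put their hypotheses on the data. Dinh and Long [7], for instance, use a concavity condition that merges two multiplier–scenario pairs into one.

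However, an operator of higher rank can charge different scenarios to different directions of the objective space. This suggests a question about the cones alone: *when can the order of the objective space compensate for the absence of a worst scenario in the constraint?*

We work with cone-convex problems that have compact values in $\mathbb R^p$ and $\mathbb R^m$, a Slater point and a nadir point in the objective. We call $(K,C)$ *exact* if primal worst equals dual best for all these problems and all strictly positive weights (Definition 3.2). We prove the following.

- If $K$ is homogeneous, then $(K,C)$ is exact if and only if $C$ is a linear section of $K$ (Theorem 4.2).
- The pair $(K,K)$ is exact if and only if $K$ is homogeneous. Linear problems with $p$ scenarios suffice to decide this, while for $p\ge3$ those with $p-1$ scenarios do not (Theorem 4.3 and Proposition 4.4).
- A cone $C$ forms an exact pair with some definable $K$ if and only if $C$ is spectrahedral (Theorem 5.5). Definable cones include all semialgebraic cones, power cones and the exponential cone.

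If the nadir point is dropped in the objective as well and $K=C$, only the orthants remain, up to linear isomorphism (Theorem 6.3).

The closest earlier work is in the foundations of quantum theory. Exactness turns out to be a variant of the *ensemble steering* of Barnum, Gaebler and Wilce [1], who linked steering with homogeneity. Barnum, Ududec and van de Wetering [2] derive homogeneity when the two systems have the same dimension. In those papers one linear map serves all decompositions of a given vector, starting from a fixed order unit. Here the map may depend on the decomposition, and every interior point is used as order unit. To our knowledge, the link with robust duality, the sharp number of scenarios and the result for unequal dimensions are new. The last of these rests on a geometric fact: every definable proper cone has a homogeneous cone among the limits of its linear images (Theorem 5.4).

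Section 2 fixes the notation, and Section 3 reduces exactness to a property of the two cones. Sections 4 and 5 contain the characterizations. Section 6 specializes them to the Pareto order and treats objectives without nadir points. Section 7 summarizes what is proved and what is left open.

## 2 Preliminary notions

A cone is *proper* if it is closed, convex, pointed and solid. Throughout, $K\subset Y=\mathbb R^p$ and $C\subset Z=\mathbb R^m$ are proper, with dual cones $K^+$ and $C^+$. We write $\mathbb B$ for the closed Euclidean unit ball and $\sigma_A$ for the support function of $A$. The set $\mathcal L^+(Z,Y)$ consists of the linear maps with $\Lambda(C)\subseteq K$, or equivalently $\Lambda^*(K^+)\subseteq C^+$.

**Definition 2.1.** For nonempty $A,B\subseteq Y$, write
$$A\preccurlyeq_K B\iff A\subseteq B-K,\qquad A\prec_K B\iff A\subseteq B-\operatorname{int}K .$$
A *nadir point* of $A$ is a point $\mu(A)\in A$ with $A\preccurlyeq_K\{\mu(A)\}$. A set-valued map $F$ on a convex set is *$\preccurlyeq_K$-convex* if
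$$F(tx+(1-t)x')\preccurlyeq_K tF(x)+(1-t)F(x')\quad\text{for all }x,x'\text{ and }t\in[0,1].$$

**Definition 2.2.** For $w\in K^+\setminus\{0\}$ and nonempty compact $A\subset Y$, let
$$\rho_w(A)=\inf\{\langle w,y\rangle: A\preccurlyeq_K\{y\}\}.$$

Thus $\rho_w(A)$ is the cost of the cheapest upper bound of $A$. It extends the weighted value of the nadir point to sets that have none.

**Lemma 2.3.** *Let $A,B\subset Y$ be nonempty and compact.*

*i) If $w=\sum_i w_i$ with $w_i\in K^+$, then $\sum_i\sigma_A(w_i)\le\rho_w(A)<\infty$.*

*ii) If $\mu(A)$ exists, then $\rho_w(A)=\langle w,\mu(A)\rangle$ and $\rho_w(A+B)=\rho_w(A)+\rho_w(B)$.*

*iii) $A\preccurlyeq_K B$ implies $\rho_w(A)\le\rho_w(B)$, and $A\prec_K B$ implies $\rho_w(A)<\rho_w(B)$.*

*iv) $\rho_w$ is continuous for the Hausdorff distance.*

*Proof.* Fix $e\in\operatorname{int}K$ with $\mathbb B\subseteq e-K$; then $\langle w,e\rangle>0$. A multiple of $e$ is an upper bound of $A$, and every upper bound $y$ satisfies $\langle w_i,y\rangle\ge\sigma_A(w_i)$. This gives i).

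For ii), note that $A+B\preccurlyeq_K\{y\}$ if and only if $B\preccurlyeq_K\{y-\mu(A)\}$.

The first part of iii) is immediate. If $A\prec_KB$, compactness gives $A+\varepsilon e\preccurlyeq_KB$ for some $\varepsilon>0$, and the second part follows. Finally, $A\subseteq B+\varepsilon\mathbb B$ implies $A\preccurlyeq_K B+\varepsilon e$, which gives iv). $\square$

**Lemma 2.4.** *Let $P,Q$ be proper cones, and choose $c$ with $\langle c,q\rangle\ge\|q\|$ on $Q$. If $T$ is linear, $T(P)\subseteq Q$ and $w+r\mathbb B\subseteq P$ with $r>0$, then $\|T\|\le\langle c,Tw\rangle/r$.*

*Proof.* For $v\in\mathbb B$ we have $2r\|Tv\|\le\|T(w+rv)\|+\|T(w-rv)\|\le2\langle c,Tw\rangle$. $\square$

**Definition 2.5.** A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. The cone $C$ is a *section* of $K$ if $C=\{z:Jz\in K\}$ for a linear map $J$, necessarily injective. It is *spectrahedral* if it is a section of the cone $\mathbb S^n_+$ of positive semidefinite matrices for some $n$.

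Orthants, Lorentz cones and $\mathbb S_+^n$ are homogeneous. We use two known facts: the dual of a homogeneous cone is homogeneous [16], and every homogeneous cone is spectrahedral [6, 9].

For closed convex cones, $P_n\to P$ means that $\operatorname{dist}(y,P_n)\to\operatorname{dist}(y,P)$ for all $y$. The following properties are standard [15, Chapter 4]:

- every sequence of closed convex cones has a convergent subsequence;
- if $P_n\to P$, each compact subset of $\operatorname{int}P$ lies in $\operatorname{int}P_n$ for large $n$;
- if $P_n\to P$ and $b_n\to b$ with $b$ invertible, then $b_nP_n\to bP$.

We also recall the classical multiplier theorem.

**Theorem 2.6** ([13, Section 8.3])**.** *Let $X$ be a convex subset of a real linear space and let $\varphi:X\to\mathbb R$ be convex. Let $\Gamma$ be a convex map from $X$ to a normed space ordered by a convex cone, with $-\Gamma(\hat x)$ interior to that cone for some $\hat x$. If $\alpha=\inf\{\varphi(x):\Gamma(x)\le0\}$ is finite, there is a positive continuous linear functional $\nu$ such that $\varphi(x)+\nu(\Gamma(x))\ge\alpha$ on $X$.*

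## 3 Duality results without nadir points in the constraint

Following [5], the robust counterpart of an uncertain vector problem with objective $f(x,v)$ and constraint $g(x,u)\in-C$ is
$$\prec_K\text{-}\min F(x)\quad\text{subject to}\quad G(x)\preccurlyeq_C\{0\},\ x\in X, \tag{P}$$
where $F(x)=\{f(x,v):v\in V\}$ and $G(x)=\{g(x,u):u\in U\}$. Its Lagrangian is
$$L(x,\Lambda)=F(x)+\Lambda G(x),\qquad \Lambda\in\mathcal L^+(Z,Y).$$
The optimistic dual of [5, Section 4], denoted here by (D), maximizes the $\prec_K$-minimal values of $L(\cdot,\Lambda)$ over $\Lambda$.

By Lemma 2.3 iii), $\prec_K$ is asymmetric on compact sets. So, for compact values, a feasible $x_0$ *solves* (P) when no feasible $x$ has $F(x)\prec_KF(x_0)$. Likewise, $(x_1,\Lambda)$ is a *feasible pair* of (D) when no $x\in X$ has $L(x,\Lambda)\prec_KL(x_1,\Lambda)$.

**Definition 3.1.** Problem (P) is *regular* if:

- $X$ is a convex subset of a real linear space;
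- $F$ and $G$ have nonempty compact values and are $\preccurlyeq_K$-convex and $\preccurlyeq_C$-convex, respectively;
- $G(\hat x)\prec_C\{0\}$ for some $\hat x\in X$.

It is *admissible* if, in addition, $\mu(F(x))$ exists for all $x$. It has *$N$ scenarios* if $G(x)=\{g_1(x),\dots,g_N(x)\}$ with each $g_i$ $C$-convex. Such a problem is *linear* if $X$ is a finite-dimensional linear space, $F(x)=\{f(x)\}$, and $f,g_1,\dots,g_N$ are linear.

A *proper solution* is a feasible point that minimizes $\rho_w(F(x))$ over the feasible set for some $w\in\operatorname{int}K^+$. Proper solutions solve (P), by Lemma 2.3 iii). In a regular problem, the functions $x\mapsto\rho_w(F(x))$ and $x\mapsto\sigma_{G(x)}(\theta)$, $\theta\in C^+$, are convex.

**Definition 3.2.** The pair $(K,C)$ is *exact* if, for every admissible problem and every $w\in\operatorname{int}K^+$,
$$\inf\{\rho_w(F(x)):x\in X,\ G(x)\preccurlyeq_C\{0\}\}\;=\;\max_{\Lambda\in\mathcal L^+(Z,Y)}\ \inf_{x\in X}\rho_w(L(x,\Lambda)). \tag{1}$$
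It is *$N$-exact* if this holds for all admissible problems with $N$ scenarios.

For feasible $x$ we have $L(x,\Lambda)\preccurlyeq_KF(x)$. Hence no $\Lambda$ gives a value above the left side of (1).

**Remark 3.3.** If $\mu(G(x))$ exists for all $x$, then (1) holds for every regular problem, whatever the cones. When the left side is finite, Theorem 2.6 with $\Gamma=\mu\circ G$ gives $\lambda\in C^+$. By Lemma 2.3 ii), the operator $\Lambda z=\langle\lambda,z\rangle k_0$, with $k_0\in K$ and $\langle w,k_0\rangle=1$, attains the maximum. This is the construction of [5].

The next notion is adapted from [1].

**Definition 3.4.** A proper cone $P\subset\mathbb R^p$ *steers* the family $\lambda_1,\dots,\lambda_N\in C^+$ *at* $w\in P$ if there are a linear map $T$ and vectors $w_1,\dots,w_N\in P$ with
$$T(P)\subseteq C^+,\qquad w_1+\dots+w_N=w,\qquad Tw_i=\lambda_i\quad(i=1,\dots,N). \tag{2}$$

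**Lemma 3.5.** *Let $P_n\to P$ be proper cones, let $w\in\operatorname{int}P$, and let $\lambda^n_i\to\lambda_i$ for $i=1,\dots,N$. If $P_n$ steers $(\lambda_i^n)$ at $w$ for all large $n$, then $P$ steers $(\lambda_i)$ at $w$.*

*Proof.* Take $T_n$ and $w_i^n$ as in (2). A fixed ball around $w$ lies in $P_n$ for large $n$, so $(T_n)$ is bounded by Lemma 2.4. The $w_i^n$ are bounded too. Otherwise, dividing by $\max_i\|w_i^n\|$ and taking limits would give elements of the pointed cone $P$, not all zero, with sum zero. Any cluster point of $(T_n,w_1^n,\dots,w_N^n)$ satisfies (2). $\square$

**Theorem 3.6.** *The following are equivalent.*

*a) $(K,C)$ is exact.*

*b) For every admissible problem and every proper solution $x_0$, there is $\Lambda_0\in\mathcal L^+(Z,Y)$ such that $L(x,\Lambda_0)\nprec_KF(x_0)$ for all $x\in X$.*

*c) For every linear admissible problem with a proper solution, (D) has a feasible pair.*

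*d) $K^+$ steers every finite family in $C^+$ at every $w\in\operatorname{int}K^+$.*

*The equivalence also holds for $N$-exactness, with $N$ scenarios in b) and c) and families of $N$ elements in d).*

*Proof.* *Step 1: a) implies b), and b) implies c).* Take the weight $w$ of $x_0$ and a maximizer $\Lambda_0$ in (1). Then $\rho_w(L(x,\Lambda_0))\ge\rho_w(F(x_0))$ for all $x$, and Lemma 2.3 iii) gives b). Since $L(x_0,\Lambda_0)\preccurlyeq_KF(x_0)$, property b) makes $(x_0,\Lambda_0)$ a feasible pair.

*Step 2: c) implies d).* Given $w$ and $\lambda_1,\dots,\lambda_N$, consider the linear problem
$$X=\Big\{(y,z_1,\dots,z_N)\in Y\times Z^N:\langle w,y\rangle+\sum_i\langle\lambda_i,z_i\rangle=0\Big\},\quad F(x)=\{y\},\quad G(x)=\{z_1,\dots,z_N\}. \tag{3}$$
It has a Slater point because $w\ne0$. Feasible points satisfy $\langle w,y\rangle\ge0$, so $0$ is a proper solution. Let $(x_1,\Lambda)$ be a feasible pair of (D).

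No $x\in X$ has $L(x,\Lambda)\subseteq-\operatorname{int}K$, since otherwise $L(x_1+x,\Lambda)\prec_KL(x_1,\Lambda)$. So the subspace $\{(y+\Lambda z_i)_{i=1}^N:x\in X\}$ misses $(-\operatorname{int}K)^N$. By separation there are $w_i\in K^+$, not all zero, with
$$\sum_i\langle w_i,y+\Lambda z_i\rangle=0\quad\text{on }X.$$
Since $X$ is a hyperplane, there is a real $t$ such that $\sum_iw_i=tw$ and $\Lambda^*w_i=t\lambda_i$ for all $i$. Pointedness of $K^+$ gives $t>0$. Then $T=\Lambda^*$ and the vectors $w_i/t$ satisfy (2).

*Step 3: d) implies a) for $N$ scenarios.* Put $\varphi(x)=\rho_w(F(x))$ and let $\alpha$ be the left side of (1). If $\alpha=-\infty$, there is nothing to prove. Otherwise Theorem 2.6, with $\Gamma=(g_1,\dots,g_N)$, gives $\lambda_i\in C^+$ such that $\varphi(x)+\sum_i\langle\lambda_i,g_i(x)\rangle\ge\alpha$ on $X$. Take $T$ and $w_i$ as in (2), and set $\Lambda=T^*$. By Lemma 2.3 i) and ii),
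$$\rho_w(L(x,\Lambda))=\varphi(x)+\rho_w(\Lambda G(x))\ge\varphi(x)+\sum_i\langle w_i,\Lambda g_i(x)\rangle\ge\alpha .$$

*Step 4: d) implies a) in general.* Again assume that $\alpha$ is finite. Let $S=\{\theta\in C^+:\|\theta\|=1\}$. Apply Theorem 2.6 to $\Gamma(x)=\sigma_{G(x)}|_S$, with values in the space of continuous functions on $S$. We obtain a finite positive measure $\nu$ with
$$\varphi(x)+\int_S\sigma_{G(x)}\,d\nu\ge\alpha\qquad(x\in X). \tag{4}$$
Partition $S$ into finitely many Borel sets $S_i^n$ of diameter at most $1/n$, and put $\lambda_i^n=\int_{S_i^n}\theta\,d\nu\in C^+$. Let $T_n$ be a map as in (2) for this family. The function $\sigma_{G(x)}$ is positively homogeneous and Lipschitz with some constant $M_x$. So Lemma 2.3 i) yields
$$\rho_w(T_n^*G(x))\ge\sum_i\sigma_{G(x)}(\lambda_i^n)\ge\int_S\sigma_{G(x)}\,d\nu-\frac{M_x\,\nu(S)}{n}.$$
The vector $T_nw=\int_S\theta\,d\nu$ does not depend on $n$. By Lemma 2.4, a subsequence of $(T_n^*)$ converges to some $\Lambda\in\mathcal L^+(Z,Y)$. Lemma 2.3 ii) and iv), together with (4), give $\rho_w(L(x,\Lambda))\ge\alpha$ for every $x$. $\square$

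**Corollary 3.7.** *Let $(K,C)$ be exact and let $x_0$ be a proper solution of an admissible problem. Then there is $\Lambda_0$ such that:*

- *$(x_0,\Lambda_0)$ is feasible for (D), and $L(x_0,\Lambda_0)\preccurlyeq_KF(x_0)$;*
- *neither of these two sets precedes the other with respect to $\prec_K$;*
- *$\mu(F(x_0))$ is a minimal element of $\{y:L(x,\Lambda_0)\preccurlyeq_K\{y\}\text{ for some }x\in X\}$.*

*Proof.* Take $w$ and $\Lambda_0$ as in Step 1, which gives the first claim. The two sets have the same value of $\rho_w$, which gives the second. The last set contains $\mu(F(x_0))$, and its elements satisfy $\langle w,y\rangle\ge\langle w,\mu(F(x_0))\rangle$. Since $w\in\operatorname{int}K^+$, the third claim follows. $\square$

We do not claim that $\Lambda_0$ solves (D) in the sense of [5, Definition 3.4]. Its optimality is the one expressed by (1). Example 6.2 shows that the equivalence of image sets obtained in [5] can fail without nadir points.

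**Remark 3.8.** For $m\ge2$, no ordering cone allows us to replace proper solutions by all solutions. Let $w$ span an extreme ray of $K^+$, and let $\lambda_1,\lambda_2$ be linearly independent. Then (2) is impossible. The argument of Step 2 shows that $0$ solves (3) while (D) has no feasible pair.

Concavity in the uncertain parameter does not enlarge the class of exact pairs either. Step 2 is unchanged if $G(x)$ is replaced by its convex hull, that is, by $g(x,u)=\sum_iu_iz_i$ with $u$ in a simplex.

## 4 Primal worst and dual best: homogeneous ordering cones

By Theorem 3.6 d), exactness depends only on the linear isomorphism classes of $K$ and $C$. We begin with a necessary condition; compare [1, Lemma 5.2].

**Proposition 4.1.** *If $(K,C)$ is exact, then $C$ is a section of $K$.*

*Proof.* Fix $w\in\operatorname{int}K^+$ and a sequence $(\theta_i)$ dense in the set of unit vectors of $C^+$. Put $\lambda_i=2^{-i}\theta_i$. Let $T_n$ and $w_i^n$ satisfy (2) for the family $\lambda_1,\dots,\lambda_n,\sum_{i>n}\lambda_i$.

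The maps $T_n$ are bounded by Lemma 2.4, and the $w_i^n$ lie in the compact set $K^+\cap(w-K^+)$. A diagonal argument gives $T$ and $w_i\in K^+$ with $T(K^+)\subseteq C^+$ and $Tw_i=\lambda_i$ for all $i$.

Then $T^*(C)\subseteq K$. Conversely, if $T^*z\in K$, then $\langle\lambda_i,z\rangle=\langle w_i,T^*z\rangle\ge0$ for all $i$, so $z\in C$. $\square$

**Theorem 4.2.** *Let $K$ be homogeneous. Then $(K,C)$ is exact if and only if $C$ is a section of $K$.*

*Proof.* Necessity is Proposition 4.1. Conversely, let $C=\{z:Jz\in K\}$. By the bipolar theorem, $C^+$ is the closure of $J^*(\operatorname{int}K^+)$. By Lemma 3.5, it therefore suffices to steer families $\lambda_i=J^*a_i$ with $a_i\in\operatorname{int}K^+$.

Let $w\in\operatorname{int}K^+$. Since $K^+$ is homogeneous, it has an automorphism $A$ with $Aw=\sum_ia_i$. Then $T=J^*A$ and $w_i=A^{-1}a_i$ satisfy (2). $\square$

For example, let $K=C=\mathbb S^n_+$, and suppose that the multipliers of Step 3 above have a positive definite sum $\lambda$. Then an optimal operator is $\Lambda z=w^{-1/2}\lambda^{1/2}z\lambda^{1/2}w^{-1/2}$, whatever the number of scenarios.

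**Theorem 4.3.** *For a proper cone $K\subset\mathbb R^p$, the following are equivalent:*

*i) $K$ is homogeneous;*

*ii) $(K,K)$ is exact;*

*iii) $(K,K)$ is $p$-exact.*

*Proof.* In view of Theorem 4.2, it remains to show that iii) implies i). Put $P=K^+$ and, for $a\in\operatorname{int}P$, define
$$\delta(a)=\max\Big\{|\det(a_1,\dots,a_p)|:a_i\in P,\ \sum_ia_i=a\Big\}.$$
The maximum exists by compactness. It is positive, since the constant decomposition $a_i=a/p$ can be perturbed within $P$ to a basis with the same sum.

Let $a,b\in\operatorname{int}P$. By Theorem 3.6, $P$ steers at $a$ a decomposition of $b$ that attains $\delta(b)$. This gives a map $T$ with
$$T(P)\subseteq P,\qquad Ta=b,\qquad \delta(b)\le|\det T|\,\delta(a).$$
Exchanging $a$ and $b$ gives $T'$ with $T'(P)\subseteq P$, $T'b=a$ and $\delta(a)\le|\det T'|\,\delta(b)$.

The map $R=T'T$ fixes $a$ and sends $P$ into $P$. It therefore sends the convex body $I=P\cap(a-P)$ into itself. Since $|\det R|\ge1$, comparing volumes gives $R(I)=I$. As $I$ generates $P$, we get $R(P)=P$. Hence
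$$P=T'T(P)\subseteq T'(P)\subseteq P,$$
so $T'$ is an automorphism of $P$ taking $b$ to $a$. Thus $P$ is homogeneous, and so is $K$. $\square$

Together with Proposition 4.1, this settles all pairs with $p\le m$. Such a pair is exact if and only if $K$ is homogeneous and $C$ is linearly isomorphic to $K$. The number of scenarios in Theorem 4.3 is sharp.

**Proposition 4.4.** *If $p\ge2$, every pair $(K,C)$ is $2$-exact. For every $p\ge3$, there is a nonhomogeneous $K\subset\mathbb R^p$ such that $(K,C)$ is $(p-1)$-exact for every $C$.*

*Proof.* Suppose that $w=\sum_{i=1}^Nw_i$ with $w_i\in K^+$, and that there are $k_j\in K$ with $\langle w_i,k_j\rangle=\delta_{ij}$. Then $Ta=\sum_j\langle a,k_j\rangle\lambda_j$ satisfies (2) for any family of $N$ elements.

Such a system exists with $N=2$ whenever $p\ge2$ and $w\in\operatorname{int}K^+$. Intersecting $K^+$ with a two-dimensional subspace containing $w$, write $w=w_1+w_2$ with $w_1,w_2$ on the boundary of $K^+$. Choose nonzero $k_1,k_2\in K$ with $\langle w_2,k_1\rangle=\langle w_1,k_2\rangle=0$. Then $\langle w_i,k_i\rangle=\langle w,k_i\rangle>0$, and we rescale the $k_i$.

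Now let $K=K_3\times\mathbb R^{p-3}_+$, where $K_3$ is the cone over a square. Using the preceding construction in the first factor and the coordinates in the second gives a system with $N=p-1$. Some interior points of $K$ are sums of $p-1$ extreme vectors, while others need $p$. Hence $K$ is not homogeneous. $\square$

## 5 Primal worst and dual best: spectrahedral constraint cones

When $p>m$, exactness does not force $K$ to be homogeneous. For instance, it is preserved when $K$ is replaced by its product with any proper cone. We show that a definable $K$ can nevertheless be *replaced* by a homogeneous cone of the same dimension.

**Definition 5.1.** A set is *definable* if it is definable, with parameters, in an o-minimal expansion of the real field [8].

Semialgebraic sets are definable, and the reader may keep to that case. By [17], power cones and the exponential cone are definable as well. Within a fixed o-minimal structure we use the following facts [8]:

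- first-order constructions preserve definability;
- a definable set has finitely many connected components;
- a definable family of nonempty sets has a definable selection;
- a definable real function on a half-line is eventually continuous and monotone.

Let $\Delta$ be the group of upper triangular $p\times p$ matrices with positive diagonal, and let $\mathfrak d$ be its Lie algebra. For a proper cone $Q\subset\mathbb R^p$, let $H_Q=\{b\in\Delta:bQ=Q\}$. This is a closed subgroup, with Lie algebra $\mathfrak h_Q$. The Lie theory used below can be found in [12].

Call a pair $(Q,a)$ *normalized* if
$$\mathbb B\subseteq(Q-a)\cap(a-Q)\subseteq\sqrt p\,\mathbb B .$$
In that case $a+\mathbb B\subseteq Q$ and $\|a\|\le\sqrt p$. The next lemma is a form of Benzécri's compactness theorem [4].

**Lemma 5.2.** *i) If $Q$ is proper and $a\in\operatorname{int}Q$, then $(bQ,ba)$ is normalized for some $b\in\Delta$.*

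*ii) If the pairs $(Q_n,a_n)$ are normalized and $Q_n\to Q$, then $Q$ is proper.*

*Proof.* i) The set $(Q-a)\cap(a-Q)$ is a symmetric convex body. By John's theorem, some invertible matrix maps it between $\mathbb B$ and $\sqrt p\,\mathbb B$. Write this matrix as $ob$, with $o$ orthogonal and $b\in\Delta$. Then $b$ has the same property.

ii) We may assume $a_n\to a$. Then $a+\mathbb B\subseteq Q$, so $Q$ is solid. Suppose $\pm v\in Q$. For each $t>0$ we have $a\pm tv\in\operatorname{int}Q$, hence $a_n\pm tv\in Q_n$ for large $n$. Thus $t\|v\|\le\sqrt p$ for all $t>0$, and $v=0$. $\square$

**Lemma 5.3.** *Let $Q$ be a definable proper cone. If $\operatorname{int}Q=H_QE$ for a compact set $E\subset\operatorname{int}Q$, then $Q$ is homogeneous.*

*Proof.* The definable group $H_Q$ has finitely many components. After enlarging $E$, we therefore have $\operatorname{int}Q=H^0E$, where $H^0$ is the identity component.

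The action of $H^0$ on $\operatorname{int}Q$ is proper. Indeed, if $a_n$ and $h_na_n$ converge in $\operatorname{int}Q$, then Lemma 2.4 bounds both $h_n$ and $h_n^{-1}$. Moreover, $\Delta$ has no nontrivial compact subgroup: an element whose positive and negative powers are bounded must be unipotent, and then it is the identity. So the action is also free.

Consequently $M=\operatorname{int}Q/H^0$ is a compact connected manifold without boundary, and $\operatorname{int}Q\to M$ is a fibre bundle with fibre $H^0$. A connected Lie group without nontrivial compact subgroups is diffeomorphic to a Euclidean space (Cartan–Malcev–Iwasawa). Thus both the fibre and the total space are contractible. By the homotopy exact sequence and Whitehead's theorem, $M$ is contractible.

A compact manifold without boundary has nonzero top homology with coefficients in $\mathbb Z/2$. Hence $M$ is a point, and $H^0$ is transitive. $\square$

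The next proof produces a new symmetry from a definable curve that escapes to infinity. This idea goes back to Peterzil and Steinhorn [14].

**Theorem 5.4.** *Let $\mathcal F$ be a family of proper cones in $\mathbb R^p$ that is invariant under invertible linear maps and contains every proper cone that is a limit of its members. If $\mathcal F$ contains a definable cone, then it contains a homogeneous cone. In particular, every definable proper cone has a homogeneous cone among the limits of its images under invertible linear maps.*

*Proof.* Fix an o-minimal structure in which some member of $\mathcal F$ is definable. Among the members definable in it, choose $Q$ with $\dim\mathfrak h_Q$ maximal. Put $H=H_Q$ and
$$\mathcal N=\{b\in\Delta:(bQ,a)\text{ is normalized for some }a\},\qquad \kappa(b)=\inf_{h\in H}\big(\|bh\|+\|(bh)^{-1}\|\big).$$
Both $\mathcal N$ and $\kappa$ are definable, and $\kappa(b)$ depends only on the coset $bH$.

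*Step 1. If $\kappa<R$ on $\mathcal N$ for some $R$, then $Q$ is homogeneous.* Given $a\in\operatorname{int}Q$, choose $b\in\Delta$ with $(bQ,ba)$ normalized. Then choose $h\in H$ with $\|bh\|\le R$ and $\|(bh)^{-1}\|\le R$. The point $h^{-1}a=(bh)^{-1}ba$ belongs to
$$E=\{a':\|a'\|\le R\sqrt p,\ \ a'+R^{-1}\mathbb B\subseteq Q\},$$
a compact subset of $\operatorname{int}Q$. So Lemma 5.3 applies.

We now suppose that $\kappa$ is unbounded on $\mathcal N$ and derive a contradiction.

*Step 2. A limit cone.* There is a continuous definable curve $b:[t_0,\infty)\to\mathcal N$ with $\kappa(b(t))\ge t$. Put $Q_t=b(t)Q$. For each $y$, the function $t\mapsto\operatorname{dist}(y,Q_t)$ is bounded and definable, so it has a limit. Hence, as $t\to\infty$,
$$Q_t\to Q_\infty=\{y:\lim_{t\to\infty}\operatorname{dist}(y,Q_t)=0\}.$$
The cone $Q_\infty$ is definable. It is proper by Lemma 5.2 ii), so it belongs to $\mathcal F$.

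*Step 3. Its Lie algebra.* Choose $t_n\to\infty$ such that the subspaces $\mathfrak h_n=\mathfrak h_{Q_{t_n}}=b(t_n)\mathfrak h_Qb(t_n)^{-1}$ converge to a subspace $\mathfrak h$ of the same dimension. If $\eta_n\in\mathfrak h_n$ tends to $\eta$, then $e^{\tau\eta_n}Q_{t_n}=Q_{t_n}$ gives $e^{\tau\eta}Q_\infty=Q_\infty$ for all real $\tau$. So $\mathfrak h\subseteq\mathfrak h_{Q_\infty}$, and equality holds by the choice of $Q$.

Write $\mathfrak d=\mathfrak m\oplus\mathfrak h$. Choose $\varepsilon>0$ so small that every $\xi$ in $D=\{\xi\in\mathfrak m:\|\xi\|\le\varepsilon\}$ has the following two properties:

(α) $e^\xi Q_\infty=Q_\infty$ only if $\xi=0$;

(β) the linear map $(\zeta,\eta)\mapsto e^{-\xi}\,d\exp_\xi(\zeta)+\eta$ is a bijection from $\mathfrak m\times\mathfrak h$ onto $\mathfrak d$.

Property (α) holds for small $\varepsilon$ because $H_{Q_\infty}$ is a closed subgroup with Lie algebra $\mathfrak h$. Property (β) holds at $\xi=0$, hence nearby.

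Since $D$ is compact, (β) holds on $D$ with $\mathfrak h_n$ in place of $\mathfrak h$ for all large $n$. Put $H_n=b(t_n)Hb(t_n)^{-1}$. For such $n$, the map
$$\psi_n:\mathfrak m\to\Delta/H_n,\qquad\psi_n(\xi)=e^\xi H_n,$$
is a local diffeomorphism at each point of $D$. So $\psi_n(\operatorname{int}D)$ is an open neighbourhood of the coset $H_n$, contained in the compact set $\psi_n(D)$.

*Step 4. A further symmetry.* Fix a large $n$ and consider the continuous curve $s\mapsto b(s)b(t_n)^{-1}H_n$, $s\ge t_n$, which starts at $H_n$. If its value at $s$ is $\psi_n(\xi)$, then
$$b(s)H=e^\xi b(t_n)H, \tag{5}$$
and therefore $s\le\kappa(e^\xi b(t_n))$. The last quantity is bounded for $\xi\in D$, so the curve leaves $\psi_n(D)$.

By connectedness, the curve meets $\psi_n(D)\setminus\psi_n(\operatorname{int}D)$. Thus (5) holds for some $s_n\ge t_n$ and some $\xi_n\in\mathfrak m$ with $\|\xi_n\|=\varepsilon$. It follows that
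$$Q_{s_n}=e^{\xi_n}Q_{t_n}.$$
Along a subsequence, $\xi_n\to\xi$ with $\|\xi\|=\varepsilon$. By Step 2, both $Q_{s_n}$ and $Q_{t_n}$ tend to $Q_\infty$. Hence $Q_\infty=e^\xi Q_\infty$, which contradicts (α).

For the last assertion, take for $\mathcal F$ the closure, among proper cones, of the orbit of the given cone. $\square$

**Theorem 5.5.** *Let $C$ be any proper cone and let $p\ge1$. There is a definable proper cone $K\subset\mathbb R^p$ such that $(K,C)$ is exact if and only if $C$ is a section of a homogeneous cone in $\mathbb R^p$.*

*Consequently, $(K,C)$ is exact for some definable $K$ of some finite dimension if and only if $C$ is spectrahedral.*

*Proof.* Let $(K,C)$ be exact with $K\subset\mathbb R^p$ definable. Let $\mathcal F$ be the family of proper cones in $\mathbb R^p$ that steer every finite family in $C^+$ at each of their interior points. It is invariant under invertible linear maps, and it is closed under proper limits by Lemma 3.5. By Theorem 3.6, it contains the definable cone $K^+$.

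By Theorem 5.4, $\mathcal F$ contains a homogeneous cone $P$. Then $P^+$ is homogeneous and $(P^+,C)$ is exact. By Proposition 4.1, $C$ is a section of $P^+$.

The converse follows from Theorem 4.2, since homogeneous cones are spectrahedral and hence semialgebraic. The last statement holds because sections of homogeneous cones are spectrahedral and $\mathbb S_+^n$ is homogeneous. $\square$

**Example 5.6.** The cone $\{(z_1,z_2,z_3):z_3\ge(z_1^4+z_2^4)^{1/4}\}$ is not spectrahedral [10]. Neither is the exponential cone, which is not even semialgebraic. Let $C$ be either of these three-dimensional cones. Then, for every number of objectives and every definable ordering cone, there is a linear problem with finitely many scenarios, a Slater point and a proper solution, whose optimistic dual has no feasible pair.

## 6 Application to multiobjective programming with coupled uncertainties

In [5, Section 6], nadir points are obtained by assuming that the uncertainties in different components are independent. The sections of $\mathbb R^p_+$ are the polyhedral proper cones with at most $p$ facets. So Theorem 4.2 tells us when independence among the constraints can be dropped altogether.

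**Corollary 6.1.** *The pair $(\mathbb R^p_+,C)$ is exact if and only if $C$ is polyhedral with at most $p$ facets. In particular, $(\mathbb R_+^p,\mathbb R_+^m)$ is exact if and only if $m\le p$.*

**Example 6.2.** One of two suppliers, we do not know which, can deliver one unit above its guaranteed capacity. Let $x_i\in\mathbb R$ be the order placed with supplier $i$, minus that capacity. Take $K=C=\mathbb R^2_+$ and
$$F(x)=\{-(2x_1+x_2,\ x_1+2x_2)\},\qquad G(x)=\{(x_1,x_2-1),\ (x_1-1,x_2)\}.$$
No set $G(x)$ has a nadir point. The feasible set is $-\mathbb R^2_+$. For $w=(1,1)$, the point $x_0=0$ is a proper solution with value $0$. With $\Lambda_0=3I$,
$$L(x,\Lambda_0)=\{(x_1-x_2,\ x_2-x_1-3),\ (x_1-x_2-3,\ x_2-x_1)\}.$$
Hence $\rho_w(L(x,\Lambda_0))=0$ for all $x$, and (1) holds.

Rank one is not enough. For $\Lambda z=\langle\lambda,z\rangle k$, with $\lambda,k\ge0$ and $\langle w,k\rangle=1$,
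$$\rho_w(L(x,\Lambda))=-3(x_1+x_2)+\langle\lambda,x\rangle-\min\{\lambda_1,\lambda_2\}.$$
So the best bound from such operators is $-3$.

Finally, $L(0,\Lambda)=\{-\Lambda e_1,-\Lambda e_2\}$ is equivalent to $F(0)=\{0\}$ for $\preccurlyeq_K$ only if $\Lambda e_j=0$ for some $j$. In that case $L(e_j,\Lambda)\prec_KL(0,\Lambda)$, so $(0,\Lambda)$ is not feasible for (D). Thus Corollary 3.7 cannot be strengthened to the equivalence of [5, Corollary 5.5].

For the Pareto order, the nadir point of the objective can be dropped too. When $K=C$, this property characterizes that order.

**Theorem 6.3.** *If (1) holds for all regular problems and all $w\in\operatorname{int}K^+$, then $C$ is polyhedral with at most $p$ facets. For $K=\mathbb R^p_+$, the converse is true. In particular, for $C=K$, (1) holds for all regular problems and all such $w$ if and only if $K$ is linearly isomorphic to $\mathbb R^p_+$.*

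*Proof.* Suppose that $C^+$ has $p+1$ distinct extreme rays, spanned by $\lambda_1,\dots,\lambda_{p+1}$. Choose a basis $a_1,\dots,a_p$ of extreme vectors of $K^+$, and put $w=\sum_ja_j\in\operatorname{int}K^+$. Consider the regular problem
$$X=\Big\{((y_j),(z_i)):\sum_j\langle a_j,y_j\rangle+\sum_i\langle\lambda_i,z_i\rangle=0\Big\},\quad F(x)=\{y_1,\dots,y_p\},\quad G(x)=\{z_1,\dots,z_{p+1}\}.$$
Feasible points satisfy $\rho_w(F(x))\ge\sum_j\langle a_j,y_j\rangle\ge0$. So (1) gives a $\Lambda$ such that no $L(x,\Lambda)$ lies in $-\operatorname{int}K$. Separating as in Step 2 of Theorem 3.6 and rescaling, we find $w_{ij}\in K^+$ with
$$\sum_iw_{ij}=a_j,\qquad\sum_j\Lambda^*w_{ij}=\lambda_i .$$
By extremality, each $w_{ij}$ is a nonnegative multiple of $a_j$, and each $\lambda_i$ is a positive multiple of some $\Lambda^*a_j$. This is impossible for $p+1$ distinct rays. Hence $C^+$ has at most $p$ extreme rays, which is the first assertion.

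Now let $K=\mathbb R^p_+$, and let $\bar f(x)$ be the componentwise maximum of $F(x)$. The map $\bar f$ is $K$-convex. For every set $B$, the sets $F(x)+B$ and $\bar f(x)+B$ have the same upper bounds. So replacing $F$ by $\{\bar f\}$ changes neither side of (1), and Corollary 6.1 applies.

The last assertion follows because a proper polyhedral cone in $\mathbb R^p$ with at most $p$ facets is linearly isomorphic to $\mathbb R^p_+$. $\square$

## 7 Conclusions

Once the constraint has no nadir point, the validity of "primal worst equals dual best" depends on the geometry of the two cones. For regular problems with $K=C$, the answer is as follows.

| Nadir points assumed | Cones for which (1) always holds |
|---|---|
| in the constraint | all proper cones |
| in the objective only | homogeneous cones |
| in neither | cones isomorphic to an orthant |

For admissible problems, if the ordering cone may be chosen among definable cones, the constraint cones that can be dualized exactly are the spectrahedral ones. The least number of objectives is then the least dimension of a homogeneous cone having $C$ as a section. Definability is used only in Section 5. We do not know whether a nondefinable ordering cone can form an exact pair with a nonspectrahedral constraint cone.

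## References

[1] H. Barnum, C. P. Gaebler, and A. Wilce. Ensemble steering, weak self-duality, and the structure of probabilistic theories. *Foundations of Physics*, 43:1411–1427, 2013. Numbering as in arXiv:0912.5532.

[2] H. Barnum, C. Ududec, and J. van de Wetering. Self-duality and Jordan structure of quantum theory follow from homogeneity and pure transitivity. arXiv:2306.00362, 2023.

[3] A. Beck and A. Ben-Tal. Duality in robust optimization: primal worst equals dual best. *Operations Research Letters*, 37(1):1–6, 2009.

[4] J.-P. Benzécri. Sur les variétés localement affines et localement projectives. *Bulletin de la Société Mathématique de France*, 88:229–332, 1960.

[5] E. Caprari, L. Cerboni Baiardi, and E. Molho. Primal worst and dual best in robust vector optimization. *European Journal of Operational Research*, 275(3):830–838, 2019.

[6] C. B. Chua. Relating homogeneous cones and positive definite cones via T-algebras. *SIAM Journal on Optimization*, 14(2):500–506, 2003.

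[7] N. Dinh and D. H. Long. Sectional convexity of epigraphs of conjugate mappings with applications to robust vector duality. arXiv:1910.10522, 2019.

[8] L. van den Dries. *Tame topology and o-minimal structures*. Cambridge University Press, 1998.

[9] L. Faybusovich. On Nesterov's approach to semi-infinite programming. *Acta Applicandae Mathematicae*, 74:195–215, 2002.

[10] J. W. Helton and V. Vinnikov. Linear matrix inequality representation of sets. *Communications on Pure and Applied Mathematics*, 60(5):654–674, 2007.

[11] E. Hernández, A. Löhne, L. Rodríguez-Marín, and C. Tammer. Lagrange duality, stability and subdifferentials in vector optimization. arXiv:1211.0419, 2012.

[12] J. Hilgert and K.-H. Neeb. *Structure and geometry of Lie groups*. Springer, 2012.

[13] D. G. Luenberger. *Optimization by vector space methods*. Wiley, 1969.

[14] Y. Peterzil and C. Steinhorn. Definable compactness and definable subgroups of o-minimal groups. *Journal of the London Mathematical Society*, 59(3):769–786, 1999.

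[15] R. T. Rockafellar and R. J.-B. Wets. *Variational analysis*. Springer, 1998.

[16] E. B. Vinberg. The theory of convex homogeneous cones. *Transactions of the Moscow Mathematical Society*, 12:340–403, 1963.

[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9(4):1051–1094, 1996.

[18] J. Zhen, D. Kuhn, and W. Wiesemann. A unified theory of robust and distributionally robust optimization via the primal-worst-equals-dual-best principle. arXiv:2105.00760, 2021.
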